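\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Gh}{\widehat{G}_M}
\newcommand{\Qb}{\bar{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\title{\bf Summarizing a Mixture Posterior by Its Best Draw -
Logarithmic Rates under Sliced Wasserstein Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
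\maketitle

\begin{abstract}
The mixing measure of a Bayesian nonparametric mixture can be summarized by the
posterior draw with the least average sliced Wasserstein distance to the other
draws \citep{NM}. We quantify what is lost by searching only among $M$ draws. We
consider Dirichlet process mixtures of Gaussians under moment conditions, an
arbitrary fixed data set, and sliced distances of order two, squared or not. For
all three distances proposed for this task, with probability tending to one,
every draw has an expected loss that exceeds the optimum by at least a constant
times $(\log\log M/\log M)^2$. This order is attained, in every dimension, when
the draws are independent, the covariance prior is regular with compact support,
and the loss uses finitely many fixed projections. The effective number of
reported components is then of order $\log M/\log\log M$, whatever the data. The
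cause is that no measure with an atom is optimal, although every draw is
discrete. When the projections are integrated exactly and the loss is squared,
an example in dimension $d\ge3$ lowers the exponent from $2$ to at most
$d/(d-1)$, while every exponent below $1$ is achieved under the same conditions
on the draws and the prior.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study how close the best of $M$ posterior draws comes to the Bayes estimate
of the mixing measure in a Dirichlet process (DP) mixture of Gaussians, when the
loss is a sliced Wasserstein (SW) distance of order two. Under moment conditions,
the gap closes no faster than a negative power of $\log M$. It can close only if
the selected draw breaks up into more and more components.

Most work on summarizing mixture posteriors concerns the random partition.
\citet{Dahl} reports the sampled partition of least estimated loss, and later
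methods search beyond the sample \citep{WG,DJM}. There are finitely many
partitions, so a long enough simulation visits the optimal one. \citet{NM} move
the target to the mixing measure $G$. Their Bayes rule is
\begin{align}
\label{eq:bayes}
\argmin_H\ \EE[\mathcal{D}(G,H)\mid y_1,\ldots,y_n],
\end{align}
where $\mathcal{D}$ is vectorized SW, mixed SW (Mix-SW) or sliced mixture
Wasserstein (SMix-W). Their algorithm restricts $H$ to the posterior draws. They
name this restriction as a limitation and leave its cost unquantified.

For a metric loss, the triangle inequality shows that a draw is on average within
a factor two of the optimum. We know of no sharper analysis of this algorithm.
Later work has examined sliced distances for Gaussian mixtures \citep{PB,BCDC}
and optimality conditions for SW barycenters \citep{DM}. Results on posterior
contraction \citep{XN,Asc} and on the number of clusters \citep{MH} let $n$ grow,
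whereas here the data are fixed and $M$ grows. The closest tool is the lower bound
of \citet{XN} on the DP mass of Wasserstein balls. Write
\[
k_M=\frac{\log M}{\log\log M}.
\]
On a compact parameter set of dimension $m$, that bound leads to an excess loss
of order at most $k_M^{-1/m}$. It says nothing in the other direction.

Our first result is that a summary with $N$ effective components has excess loss
at least $cN^{-2}$. Among $M$ posterior draws, with high probability none has more
than $3k_M$ effective components. This gives a lower bound of order $k_M^{-2}$,
and shows that accuracy $\varepsilon$ requires at least
$\exp\{c\,\varepsilon^{-1/2}\log(1/\varepsilon)\}$ draws. The bound covers the
normal inverse Wishart base measure of \citet{NM}, all three distances, and
dependent draws.

Our second result is a matching upper bound. It assumes independent draws, a
regular covariance prior with compact support, and finitely many fixed
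projections. In this setting, optimizing the same Monte Carlo objective over the
locations and weights of the atoms needs only $O(\varepsilon^{-2})$ draws. Better
optimization has a price, however. As the loss approaches its infimum, a partition
sampled from the summary falls apart into singletons, provided that the
projection directions span $\RR^d$.

Section~\ref{sec:setup} describes the model and the losses.
Section~\ref{sec:main} gives the lower bound, the matching upper bound and the
consequences for clustering. Section~\ref{sec:exact} treats exactly integrated
losses, for which convergence can be slower still. All proofs are in the
appendices.

\section{Best-draw estimation of random mixing measures}
\label{sec:setup}

We specify the model and the estimator in Section~\ref{subsec:problem}, and the
losses and assumptions in Section~\ref{subsec:loss}.

\subsection{Problem Setup}
\label{subsec:problem}

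Let $f(\cdot\mid\theta)$ be the Gaussian density on $\RR^d$ with parameter
$\theta=(\mu,\Sigma)$. The observations are i.i.d.\ from the mixture $f*G$, and
$G\sim\Pi_0=\mathrm{DP}(\alpha,G_0)$ with $\alpha>0$. Under the base measure $G_0$,
\[
\Sigma\sim\varpi,\qquad \mu\mid\Sigma\sim\mathcal{N}(\mu_0,\Sigma/\lambda),
\qquad\lambda>0 .
\]
Let $\CC$ be the support of $\varpi$ in the positive definite cone and let
$\Theta=\RR^d\times\CC$. An inverse Wishart law $\varpi$ gives the conjugate
model, and a point mass gives a location mixture. We fix arbitrary data
$y_1,\ldots,y_n$ and write $\Pi$ for the posterior law of $G$.

For a distance $D$ and a power $q\in\{1,2\}$, the expected loss and its Monte Carlo
version are
\[
R(H)=\EE_\Pi[D(G,H)^q],\qquad
\widehat R(H)=\frac1M\sum_{i=1}^M D(G_i,H)^q ,
\]
where each draw $G_i$ has law $\Pi$. The \emph{best draw} $\Gh$ is a minimizer of
$\widehat R$ over $\{G_1,\ldots,G_M\}$. This is Algorithm~1 of \citet{NM}.

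\subsection{Sliced Distances for the loss function}
\label{subsec:loss}

Let $\nu$ be a probability measure on a Euclidean set of indices $\omega$. We use
jointly measurable projections of the form
\[
P_\omega(\mu,\Sigma)=\langle a_\omega,\mu\rangle+b_\omega(\Sigma),
\qquad 0<|a_\omega|\le1,
\]
where $b_\omega$ is bounded and Lipschitz on each compact subset of the cone,
uniformly in $\omega$. The three distances of \citet{NM} correspond to
\begin{align*}
\text{vectorized SW:}\quad&\langle a,\mu\rangle+\tr(B\Sigma),
 &&|a|^2+\|B\|_F^2=1,\\
\text{Mix-SW:}\quad&\cos\varphi\,\langle v,\mu\rangle+\sin\varphi\,\tr(B\log\Sigma),
 &&|v|=\|B\|_F=1,\\
\text{SMix-W:}\quad&\cos\varphi\,\langle v,\mu\rangle
 +\tfrac12\sin\varphi\,\log(v^\top\Sigma v), &&|v|=1 .
\end{align*}
We call the loss \emph{exact} when $\nu$ is their sampling law for these
parameters. We call it \emph{finite} when $\nu$ is uniform on $L<\infty$ fixed
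projections, for example ones drawn once from that law.

Let $F_H(\omega,\cdot)$ and $Q_H(\omega,\cdot)$ be the distribution function and
the quantile function of the push-forward $P_\omega\sharp H$. With $\|\cdot\|$ the
norm of $L^2(\nu\otimes\mathrm{d}u)$, the sliced distance has the familiar
Hilbertian form \citep{KZR}
\[
D(G,H)^2=\int W_2^2(P_\omega\sharp G,P_\omega\sharp H)\dd\nu(\omega)
=\|Q_G-Q_H\|^2 .
\]
Put $\rho(\theta)^2=\int P_\omega(\theta)^2\dd\nu$, so that
$\|Q_H\|^2=\int\rho^2\dd H$. The candidate summaries form the set $\PP$ of
probability measures $H$ on $\Theta$ with $\|Q_H\|<\infty$. Enlarging this set
would only strengthen our lower bounds.

\begin{assumption}
\label{as:A}
The smallest eigenvalue of $\Sigma\sim\varpi$ has negative moments of all orders,
and $\EE_\Pi\|Q_G\|^q<\infty$.
\end{assumption}

The first condition holds for every inverse Wishart law. The second says that the
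expected loss is finite. Given the first, it holds if $\int\rho^s\dd G_0<\infty$
for some $s>q$ (Appendix~\ref{app:review}). The experiments of \citet{NM} use
$d=2$ and four degrees of freedom, so $\tr\Sigma$ has moments of all positive
orders below $3/2$. Assumption~\ref{as:A} then holds for all three distances when
$q=1$, and for Mix-SW and SMix-W when $q=2$.

\begin{assumption}
\label{as:B}
The set $\CC$ is compact, and there are $c_0,m_0>0$ such that $\varpi$ gives mass
at least $c_0r^{m_0}$ to every ball of radius $r\le1$ centered in $\CC$.
\end{assumption}

Assumption~\ref{as:B} implies Assumption~\ref{as:A}. It holds for location
mixtures, and for an inverse Wishart law restricted to eigenvalues in an interval
$[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+<\infty$.

Throughout, $c$ and $C$ are positive constants that may change from line to line.
They may depend on the data, the prior and the loss. They do not depend on $M$, on
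a candidate $H$, or on a number of atoms $K$.

\section{Excess Loss of the Best Draw for Gaussian Mixing Measures}
\label{sec:main}

Section~\ref{subsec:lower} gives lower bounds for every loss of the above form.
Section~\ref{subsec:finite} shows that they are sharp for finite losses, and
Section~\ref{subsec:partition} turns to partitions.

\subsection{The Cost of Atoms}
\label{subsec:lower}

\begin{definition}
For $H\in\PP$, the excess loss and the effective number of components are
\[
\Ex(H)=R(H)-\inf_{H'\in\PP}R(H'),\qquad
N(H)=\Big(\sum_\theta H(\{\theta\})^2\Big)^{-1}\in[1,\infty].
\]
\end{definition}

A measure supported on $K$ points has $N(H)\le K$, and no weight of $H$ exceeds
$N(H)^{-1/2}$.

A toy case shows why atoms are costly. On the line, let
$G=Z\delta_0+(1-Z)\delta_1$ with $Z$ uniform, and take the loss $W_2^2$. The mean
quantile function is $u\mapsto u$. The Bayes summary is therefore the uniform
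distribution, with expected loss $1/6$, while the best draw has expected loss at
least $1/4$. Uncertainty about the weights moves the jumps of the quantile
function, and averaging turns them into a slope. In several dimensions the Bayes
summary has no such formula, but the effect persists.

\begin{theorem}
\label{thm:atoms}
Under Assumption~\ref{as:A}, $\Ex(H)\ge c\,N(H)^{-2}$ for all $H\in\PP$. In
particular, no measure with an atom minimizes $R$.
\end{theorem}

Appendix~\ref{app:atoms} contains the proof. It replaces $H$ by the average of two
small translates of $H$. \citet{VKM} used this kind of perturbation to show that
certain critical points of SW are unstable. We show that the DP posterior makes
the gain uniform over all $H$.

One consequence concerns truncation. Cutting the stick-breaking series at level
$K$ discards an expected prior mass that is exponentially small in $K$. Even so,
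every summary supported on $K$ points has excess loss at least $cK^{-2}$. The next
result shows that a search over draws imposes a truncation level of its own.

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{as:A}, let $G_1,\ldots,G_M$ each have law $\Pi$, with
arbitrary dependence. With probability tending to one as $M\to\infty$,
\[
\max_{i\le M}N(G_i)\le3k_M\qquad\text{and}\qquad
\min_{i\le M}\Ex(G_i)\ge c\,k_M^{-2}.
\]
Moreover, for all small $\varepsilon>0$ and all $M$,
\[
\Pr\Big(\min_{i\le M}\Ex(G_i)\le\varepsilon\Big)
\le M\exp\{-c\,\varepsilon^{-1/2}\log(1/\varepsilon)\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since the bound concerns all draws at
once, it holds however the draw is selected. It applies to any stationary Markov
chain, and to implementations that sample new projections for each pair of draws.
The best draw is nevertheless consistent.

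\begin{proposition}
\label{prop:consistent}
Under Assumption~\ref{as:A} and with independent draws, $\Ex(\Gh)\to0$ and
$N(\Gh)\to\infty$ in probability.
\end{proposition}

The proof is in Appendix~\ref{app:consistent}. Thus the largest weight of the
reported mixing measure tends to zero as the simulation gets longer, even if the
data show a few well separated clusters.

\subsection{Finitely Many Projections}
\label{subsec:finite}

A generic approximation of a measure by $K$ atoms has an error whose exponent
deteriorates with the dimension. For a finite loss we can do better, because only
$L$ one-dimensional distributions have to be matched.

\begin{proposition}
\label{prop:sparse}
Under Assumption~\ref{as:B} and for a finite loss, for every large $K$ there is a
measure $H\in\PP$ supported on at most $K$ points, all with $|\mu|^2\le C\log K$,
such that $\Ex(H)\le CK^{-2}$.
\end{proposition}

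The proof, in Appendix~\ref{app:sparse}, adapts three standard ideas. They are a
descent step for geometric medians and barycenters \citep{Wei,ABCM}, scalar
quantization \citep{GL}, and sparsification under linear constraints, as for
discrete barycenters \citep{ABM}. We can now identify the rate.

\begin{theorem}
\label{thm:sharp}
Under Assumption~\ref{as:B}, for a finite loss and independent draws, with
probability tending to one,
\[
c\Big(\frac{\log\log M}{\log M}\Big)^{2}\le\Ex(\Gh)\le
C\Big(\frac{\log\log M}{\log M}\Big)^{2}
\qquad\text{and}\qquad c\,k_M\le N(\Gh)\le3k_M .
\]
In contrast, if $\widetilde G$ minimizes $\widehat R$ to within $1/M$ over the
measures in $\PP$ supported on at most $K$ points, then
$\Ex(\widetilde G)\le CK^{-2}+O_P(M^{-1/2})$, uniformly in $K$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Up to constants, searching $M$ draws is
worth as much as optimizing over $k_M$ atoms. Taking $K=\lceil M^{1/4}\rceil$ in
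the second statement gives excess loss $O_P(M^{-1/2})$ from the same draws. The
slow rate therefore comes from the candidate set and not from Monte Carlo error
in the objective.

\subsection{Implied Partitions}
\label{subsec:partition}

Given $H=\sum_kw_k\delta_{\theta_k}$, observation $i$ belongs to component $k$ with
probability proportional to $w_kf(y_i\mid\theta_k)$. \citet{NM} choose the maximum
a posteriori (MAP) label, and mention sampling the labels as an alternative.

\begin{corollary}
\label{cor:partition}
Suppose that Assumption~\ref{as:B} holds and that
$\Lambda=\int a_\omega a_\omega^\top\dd\nu$ is nonsingular.
\begin{enumerate}
\item[(i)] For discrete $H\in\PP$, independently sampled labels form $n$ singletons
with probability at least $1-C\,\Ex(H)^{1/2}$. For $H=\Gh$ and independent draws,
this probability tends to one in probability.
\item[(ii)] Take any finitely supported measure on $\Theta$ whose MAP labels
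involve no ties. For every $\varepsilon>0$, its MAP partition is also the MAP
partition of a finitely supported $H$ with $\Ex(H)\le\varepsilon$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:partition}. The matrix $\Lambda$ is nonsingular
for the exact losses, and almost surely for $L\ge d$ sampled projections. By (ii),
a nearly optimal summary can report a single cluster. If the observations are
distinct it can also report $n$ clusters. Near optimality alone places no
restriction on the MAP partition.

\section{Analysis of Exactly Integrated Losses}
\label{sec:exact}

The constant in the upper bound of Theorem~\ref{thm:sharp} depends on the
projections. For an exact loss the rate remains logarithmic, but the exponent can
be smaller than two.

\begin{theorem}
\label{thm:exact}
Consider any of the three exact losses, and independent draws.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:B}, for every $\varepsilon>0$ we have
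$\Ex(\Gh)\le k_M^{-q/2+\varepsilon}$ with probability tending to one.
\item[(ii)] Let $q=2$, $d\ge3$, $\CC=\{I\}$ and $\mu_0=0$, and let the data be the
single observation $y_1=0$. Then $\min_{i\le M}\Ex(G_i)\ge c\,k_M^{-d/(d-1)}$ with
probability tending to one.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Part (ii) rests on the fact that a few
atoms cannot imitate rotational symmetry. Its exponent is the one in the
discrepancy bound of \citet{Beck} for points on a sphere.

For squared exact losses under Assumption~\ref{as:B}, the exponent of $\log M$ thus
lies between $1$ and $2$, and neither limit can be improved in general. Part (ii)
approaches $1$ as $d$ grows. For location mixtures with $d=1$, each exact distance
is a multiple of $W_2$, so Theorem~\ref{thm:sharp} gives the exponent $2$.

\section{Conclusion}

For DP mixtures of Gaussians under Assumption~\ref{as:A}, the best of $M$ draws
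misses the optimal sliced loss by at least the order $(\log\log M/\log M)^2$. This
order is exact for finite losses and independent draws under
Assumption~\ref{as:B}. A wider search then needs exponentially fewer draws, but
every minimizing sequence has weights that tend to zero. A user who wants a
summary with few components should make that requirement part of the decision
problem \eqref{eq:bayes}.

Our results have several limitations. They concern distances of order two and the
untruncated DP posterior. The constants depend on the data, so the rates do not
give the size of the gap in a particular run. We have no matching upper bound for
the unrestricted inverse Wishart prior, and we do not determine the exponent for
an exact loss and general data. We also do not identify the limit of the MAP
partition of $\Gh$, or study the cost of computing $\widetilde G$.

\appendix
\section{Appendices}

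\subsection{Review on the Dirichlet Process Posterior}
\label{app:review}

Assumption~\ref{as:A} is in force throughout, and $\EE_0$ denotes prior
expectation. We use two standard properties of $\Pi_0$ \citep[Chapter~4]{GV}.

\paragraph{Stick-breaking.} We can write $G=\sum_kw_k\delta_{\theta_k}$ with
$w_k=V_k\prod_{j<k}(1-V_j)$, where $V_k\sim\mathrm{Beta}(1,\alpha)$ and
$\theta_k\sim G_0$ are all independent. The normalized remainder after $K$ terms
has law $\Pi_0$ and is independent of those terms.

\paragraph{Self-similarity.} If $\beta=G_0(E)\in(0,1)$, then
$G(E)\sim\mathrm{Beta}(\alpha\beta,\alpha(1-\beta))$, independently of the
normalized restrictions of $G$ to $E$ and to its complement.

\paragraph{Posterior density.} The density of $\Pi$ with respect to $\Pi_0$ is
$\ell(G)\propto\prod_i(f*G)(y_i)>0$. We have
$(f*G)(y)\le\int(\det\Sigma)^{-1/2}\dd G$. Jensen's inequality gives
$\EE_0(\int g\dd G)^s\le\int g^s\dd G_0$ for $g\ge0$ and $s\ge1$. Hence
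\begin{align}
\label{eq:ell}
\EE_0[\ell^s]<\infty\qquad\text{for all }1\le s<\infty .
\end{align}
Under Assumption~\ref{as:B}, both $f$ and $\ell$ are bounded.

The proof of \eqref{eq:ell} uses only the first part of Assumption~\ref{as:A}. If
also $\rho\in L^s(G_0)$ with $s>q$, then
$\|Q_G\|\le\sum_k\sqrt{w_k}\,\rho(\theta_k)$ lies in $L^s(\Pi_0)$, because the
$L^s$ norms of $\sqrt{w_k}$ decay geometrically. H\"older's inequality then gives
the second part of Assumption~\ref{as:A}.

\paragraph{Tail mass.} Let $T_k(G)$ be the mass outside the $k$ largest atoms. Then
$T_k\le\prod_{j\le k}(1-V_j)$. As in \citet{MT}, the variables $-\alpha\log(1-V_j)$
are standard exponential, so
\begin{align}
\label{eq:tail}
\Pi_0(T_k\ge\eta)\le\frac{(\alpha\log(1/\eta))^k}{k!},\qquad0<\eta<1 .
\end{align}

\paragraph{Continuity of the expected loss.} By Minkowski's inequality, $R^{1/q}$ is
$1$-Lipschitz for $D$, and $\|Q_H\|\le R(H)^{1/q}+C$. Consequently, if
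$\Ex(H)\le1$,
\begin{align}
\label{eq:lip}
\|Q_H\|\le C,\qquad
\Ex(H')\le\Ex(H)+C\,D(H,H')\quad\text{whenever }D(H,H')\le1 .
\end{align}

\subsection{Proof of Theorem~\ref{thm:atoms}}
\label{app:atoms}

The first lemma says that posterior quantile functions increase, on average, at
every level.

\begin{lemma}
\label{lem:slope}
There is a measurable function $\omega\mapsto c_\omega\in(0,1]$ such that
\[
\EE_\Pi\left[\frac{Q_G(\omega,u')-Q_G(\omega,u)}{1+\|Q_G\|}\right]
\ge c_\omega(u'-u)\qquad\text{for all }0<u<u'<1 .
\]
\end{lemma}

\begin{proof}
Fix $\omega$. We have
\begin{align}
\label{eq:layer}
Q_G(\omega,u')-Q_G(\omega,u)=\int_\RR\one\{u\le F_G(\omega,t)<u'\}\dd t .
\end{align}
Since $a_\omega\ne0$, the number $\beta_t=G_0(P_\omega\le t)$ lies in $(0,1)$ for
every $t$. Under $\Pi_0$, write $G=ZG_-+(1-Z)G_+$, where $Z=F_G(\omega,t)$ and
$G_-,G_+$ are the normalized restrictions to $\{P_\omega\le t\}$ and its complement.
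The variable $Z$ is independent of $(G_-,G_+)$ and has the
$\mathrm{Beta}(\alpha\beta_t,\alpha(1-\beta_t))$ density, which we call $p_t$. Both
$f*G$ and $\|Q_G\|^2$ are linear in $G$. Therefore, almost surely,
\[
\frac{\ell(G)}{1+\|Q_G\|}\ge Y_t:=
\frac{c\prod_i\min_\pm(f*G_\pm)(y_i)}{1+\max_\pm\|Q_{G_\pm}\|}>0,
\]
and $Y_t$ is independent of $Z$. By \eqref{eq:layer}, the expectation in the lemma
is at least
\[
\int_u^{u'}\!\!\int_\RR\EE_0[Y_t]\,p_t(z)\dd t\dd z .
\]
For all sufficiently negative $t$ we have $\alpha\beta_t\le1$, and then
$\inf_{0<z\le1/2}p_t(z)>0$. So $\int\EE_0[Y_t]\inf_{0<z\le1/2}p_t(z)\dd t>0$. Large
positive $t$ give the same conclusion for $1/2\le z<1$. Let $c_\omega$ be the
minimum of these two integrals and $1$.
\end{proof}

The second lemma is needed for the unsquared loss.

\begin{lemma}
\label{lem:inverse}
There is $\gamma>1$ with $\sup_{H\in\PP}\EE_\Pi[D(G,H)^{-\gamma}]<\infty$.
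\end{lemma}

\begin{proof}
Choose $a_0>0$ such that $\Omega_0=\{\omega:|a_\omega|\ge a_0\}$ has positive
measure, and fix $\omega\in\Omega_0$. Under $\Pi_0$, rank the weights as
$w_{(1)}\ge w_{(2)}\ge\cdots$. The corresponding projected atoms $x_1,x_2,\ldots$
are i.i.d.\ and independent of the weights. Given its covariance matrix, each is
normal with variance at least $a_0^2\lambda_{\min}(\Sigma)/\lambda$. Their density
is therefore bounded, uniformly on $\Omega_0$.

Let $W_\omega=W_2(P_\omega\sharp G,P_\omega\sharp H)$. Condition on the weights and
on $x_3,x_4,\ldots$, and let $E$ be the set of pairs $(x_1,x_2)$ for which
$W_\omega\le\varepsilon$. Two points of $E$ give projected measures within
$2\varepsilon$ in $W_2$, and hence in $W_1$. So for every $1$-Lipschitz $g$,
\[
\big|w_{(1)}\{g(x_1')-g(x_1)\}+w_{(2)}\{g(x_2')-g(x_2)\}\big|\le2\varepsilon .
\]
Taking $g(x)=x$ shows that a section of $E$ with $x_2$ fixed has diameter at most
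$2\varepsilon/w_{(1)}$. If $x_1\le x_2\le x_2'$, taking $g(x)=(x-x_2)_+$ gives
$x_2'-x_2\le2\varepsilon/w_{(2)}$. Thus, on $E\cap\{x_1\le x_2\}$, the coordinate
$x_2$ stays in an interval of length $2\varepsilon/w_{(2)}$. The same holds on
$E\cap\{x_1\ge x_2\}$ by symmetry. For $0<\delta\le1$, the conditional probability
of $E$ is then at most
\[
C\frac{\varepsilon}{w_{(1)}}\min\Big(1,\frac{\varepsilon}{w_{(2)}}\Big)
\le C\varepsilon^{1+\delta}\,w_{(1)}^{-1}w_{(2)}^{-\delta}.
\]
If $w_{(1)}\le1/(2k)$ then $T_k\ge1/2$, so $w_{(1)}$ has negative moments of all
orders by \eqref{eq:tail}. Also $w_{(2)}\ge V_1(1-V_1)V_2$, which has negative
moments of all orders below $\min(1,\alpha)$. Take $\delta=\min(1,\alpha)/4$. The
Cauchy--Schwarz inequality gives
$\Pi_0(W_\omega\le\varepsilon)\le C\varepsilon^{1+\delta}$, and so
$\EE_0[W_\omega^{-1-\delta/2}]\le C$. By Jensen's inequality,
$D(G,H)^{-1-\delta/2}\le C\int_{\Omega_0}W_\omega^{-1-\delta/2}\dd\nu$. H\"older's
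inequality and \eqref{eq:ell} finish the proof with $\gamma=1+\delta/4$.
\end{proof}

\paragraph{Reduction to squared distances.} Since $N(H)\ge1$, we may assume
$\Ex(H)\le1$. Put $\kappa(G)=D(G,H)^{q-2}$. By \eqref{eq:lip} and
Lemma~\ref{lem:inverse},
\begin{align}
\label{eq:kappa}
\kappa(G)\ge\frac{c}{1+\|Q_G\|},\qquad\EE_\Pi[\kappa^\gamma]\le C .
\end{align}
Concavity of $x\mapsto x^{q/2}$ gives, for every $H'\in\PP$,
\begin{align}
\label{eq:major}
R(H')-R(H)\le\frac q2\,\EE_\Pi\big[\kappa(G)\{D(G,H')^2-D(G,H)^2\}\big].
\end{align}

\paragraph{Splitting the atoms.} Choose a coordinate vector $e$ with
$\int|\langle a_\omega,e\rangle|\,c_\omega\dd\nu>0$. For $r>0$, let $H_r\in\PP$ be
the law of $(\mu\pm re,\Sigma)$, where $(\mu,\Sigma)\sim H$ and the sign is fair and
independent.

Fix $\omega$ and put $t=r|\langle a_\omega,e\rangle|\le r$. Let $U$ be uniform on
$(0,1)$ and let $X=Q_H(\omega,U)$. Each atom of $P_\omega\sharp H$ corresponds to
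an interval $I$ on which $Q_H(\omega,\cdot)$ is constant. Set $\xi=-1$ if $U$ is in
the left half $I^-$ of such an interval, and $\xi=1$ if $U$ is in the right half.
Otherwise let $\xi$ be an independent fair sign. Then $\xi$ is a fair sign
independent of $X$, so $X+t\xi$ has law $P_\omega\sharp H_r$. Coupling it with
$Q_G(\omega,U)$ and using $\EE[\xi X]=0$, we obtain
\[
W_2^2(P_\omega\sharp G,P_\omega\sharp H_r)\le
W_2^2(P_\omega\sharp G,P_\omega\sharp H)+t^2-2tJ_\omega(G),
\]
where
\[
J_\omega(G)=\sum_I\int_{I^-}\big\{Q_G(\omega,u+|I|/2)-Q_G(\omega,u)\big\}\dd u\ge0 .
\]
Projection cannot decrease the sum of squared atom masses, so
$\sum_I|I|^2\ge1/N(H)$. Lemma~\ref{lem:slope} and \eqref{eq:kappa} give
$\EE_\Pi[\kappa J_\omega]\ge c\,c_\omega/N(H)$. We integrate over $\omega$ and apply
\eqref{eq:major}:
\[
-\Ex(H)\le R(H_r)-R(H)\le Cr^2-\frac{cr}{N(H)} .
\]
If $N(H)<\infty$, the choice $r=c/(2CN(H))$ proves the theorem. If $N(H)=\infty$
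there is nothing to prove. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

By \eqref{eq:ell}, $\Pi(E)\le C\,\Pi_0(E)^{3/4}$ for every event $E$. For
$k=\lceil2k_M\rceil$ we have $\log k!=(2+o(1))\log M$ and $k=o(\log M)$. A union
bound and \eqref{eq:tail} give, for each fixed $\eta\in(0,1)$,
\begin{align}
\label{eq:union}
\Pr\Big(\max_{i\le M}T_{\lceil2k_M\rceil}(G_i)\ge\eta\Big)\le M^{-1/2+o(1)} .
\end{align}
The Cauchy--Schwarz inequality gives $N(G)\le k/(1-T_k(G))^2$. With $\eta=1/10$,
this yields $\max_iN(G_i)\le3k_M$ with probability tending to one.
Theorem~\ref{thm:atoms} then gives the bound on $\min_i\Ex(G_i)$.

If $\Ex(G)\le\varepsilon$, then $N(G)\ge\sqrt{c/\varepsilon}$, which forces
$T_k(G)\ge1/2$ for $k=\lfloor\sqrt{c/\varepsilon}/4\rfloor$. The last claim follows
from \eqref{eq:tail} and a union bound in the same way. \qed

\subsection{Proof of Proposition~\ref{prop:consistent}}
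\label{app:consistent}

\paragraph{Monte Carlo error.} A Hilbert space with the metric $\|x-x'\|^{q/2}$
embeds isometrically in a Hilbert space \citep{Sch}. So there is a Hilbert-valued
map $\Phi$ with $D(G,H)^q=\|\Phi(G)-\Phi(H)\|^2$. Let $\bar\Phi=\EE_\Pi\Phi(G)$, and
let $\bar\Phi_M$ be the average of $\Phi$ over the draws. Up to nonnegative terms
that do not depend on $H$, we have $R(H)=\|\Phi(H)-\bar\Phi\|^2$ and
$\widehat R(H)=\|\Phi(H)-\bar\Phi_M\|^2$. For independent draws,
\[
\Delta_M:=2\|\bar\Phi_M-\bar\Phi\|+M^{-1/2}=O_P(M^{-1/2}),
\]
because $\Phi(G)$ has a finite second moment. If
$\widehat R(H')\le\widehat R(H)+1/M$, then
$\|\Phi(H')-\bar\Phi\|\le\|\Phi(H)-\bar\Phi\|+\Delta_M$, and hence
\begin{align}
\label{eq:erm}
\Ex(H')\le\Ex(H)+2\Delta_MR(H)^{1/2}+\Delta_M^2 .
\end{align}
In particular, $\Ex(\Gh)\le\min_i\Ex(G_i)+O_P(M^{-1/2})$.

\paragraph{Draws near a finite measure.} Let $H=\sum_{k\le K}\pi_k\delta_{\theta_k^*}$
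with all $\pi_k>0$, and put $v_k=\pi_k/(\pi_k+\cdots+\pi_K)$. Choose $C_0$ with
$\Pi_0(\|Q_G\|\le C_0)\ge1/2$. In the stick-breaking representation, let $G'$ be the
normalized remainder after $K$ terms, and consider the event
\begin{align}
\label{eq:event}
|V_k-v_k|\le\eta\ \text{ and }\ |\theta_k-\theta_k^*|\le r\quad(k\le K),
\qquad\|Q_{G'}\|\le C_0 .
\end{align}
It has positive prior probability, and so positive posterior probability.

To couple $G$ and $H$, take independent uniforms $U_1,\ldots,U_K$. Under $H$, select
the first $k$ with $U_k\le v_k$. Under $G$, select the first $k$ with $U_k\le V_k$,
and sample from $G'$ if there is none. On \eqref{eq:event}, the selections differ
with probability at most $K\eta$. Therefore
\begin{align}
\label{eq:close}
D(G,H)^2\le\max_{k\le K}\int\{P_\omega(\theta_k)-P_\omega(\theta_k^*)\}^2\dd\nu
+4K\eta\max_{k\le K}\{\rho(\theta_k),\rho(\theta_k^*),C_0\}^2 .
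\end{align}
The right side tends to zero as $r,\eta\to0$.

\paragraph{Consistency.} Finitely supported measures are dense in $(\PP,D)$. Indeed,
we can move the mass outside a large compact set to one point and then discretize
the compact set, since $\theta\mapsto(P_\omega(\theta))_\omega$ is continuous into
$L^2(\nu)$. By \eqref{eq:lip} and \eqref{eq:close}, $\Pi(\Ex(G)<\varepsilon)>0$ for
every $\varepsilon>0$. Thus $\min_i\Ex(G_i)\to0$, and \eqref{eq:erm} gives
$\Ex(\Gh)\to0$ in probability. Theorem~\ref{thm:atoms} gives $N(\Gh)\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}}
\label{app:sparse}

The first two steps use Assumption~\ref{as:B} and hold for every $\nu$.

\paragraph{A quadratic upper bound.} Let $\Ex(H)\le1$. With $\kappa$ as in
\eqref{eq:kappa}, define $\Qb=\EE_\Pi[\kappa Q_G]/\EE_\Pi[\kappa]$. It is
nondecreasing in $u$, and $c\le\EE_\Pi[\kappa]\le C$. Inequality \eqref{eq:major}
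becomes
\begin{align}
\label{eq:quad}
R(H')-R(H)\le\frac q2\,\EE_\Pi[\kappa]\,
\big(\|Q_{H'}-\Qb\|^2-\|Q_H-\Qb\|^2\big).
\end{align}
We have $P_\omega(\theta)^2\le2|\mu|^2+C$, the mean $\mu$ is sub-Gaussian under
$G_0$, and $\ell$ is bounded. Jensen's and H\"older's inequalities with
\eqref{eq:kappa} give, for small $c$ and all $\omega$,
\begin{align}
\label{eq:subg}
\int_0^1e^{c\Qb(\omega,u)^2}\dd u\le
C\,\EE_\Pi\Big[\kappa\int e^{cP_\omega^2}\dd G\Big]\le C .
\end{align}
For $\theta\sim H$ and an independent uniform variable $\zeta$, define the ranks
\[
U_\omega=(1-\zeta)F_H(\omega,P_\omega(\theta)-)+\zeta F_H(\omega,P_\omega(\theta)).
\]
Each $U_\omega$ is uniform, and $P_\omega(\theta)=Q_H(\omega,U_\omega)$ almost surely.

\paragraph{A nearly optimal measure with light tails.} Start from any $H$ with
$\Ex(H)\le K^{-2}$. In $\theta=(\mu,\Sigma)\sim H$, replace $\mu$ by
\[
\mu^+=\Lambda^\dagger\int a_\omega\{\Qb(\omega,U_\omega)-b_\omega(\Sigma)\}\dd\nu,
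\]
where $\Lambda^\dagger$ is the pseudoinverse of
$\Lambda=\int a_\omega a_\omega^\top\dd\nu$. This vector minimizes
$x\mapsto\int\{P_\omega(x,\Sigma)-\Qb(\omega,U_\omega)\}^2\dd\nu$. Let $H^+$ be the
law of $(\mu^+,\Sigma)$. Since the monotone coupling is optimal on the line,
$\|Q_{H^+}-\Qb\|\le\|Q_H-\Qb\|$. By \eqref{eq:quad}, $\Ex(H^+)\le K^{-2}$.

Moreover, $|\mu^+|^2\le C+C\int\Qb(\omega,U_\omega)^2\dd\nu$. Jensen's inequality and
\eqref{eq:subg} give $\EE e^{c|\mu^+|^2}\le C$. Now replace $\mu^+$ by $0$ whenever
$|\mu^+|^2>C_1\log K$. For a large constant $C_1$, this moves the measure by at most
$CK^{-2}$ in $D$. By \eqref{eq:lip}, the resulting measure $H_0$ satisfies
\begin{align}
\label{eq:H0}
\Ex(H_0)\le CK^{-2},\qquad\int e^{c|\mu|^2}\dd H_0\le C,\qquad
H_0(|\mu|^2\le C_1\log K)=1 .
\end{align}
From now on $K$ is large, and $\Qb$ and the ranks are those associated with $H_0$.

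\paragraph{Quantizing each projection.} Index the projections by $l=1,\ldots,L$ and
put $m=\lfloor K/(4L)\rfloor$. For a fixed $l$, write $X=Q_{H_0}(l,\cdot)$,
$Y=\Qb(l,\cdot)$ and $V=X+Y$. Round $V$ toward zero to the grid
$\{\tan(\pi j/(2m)):|j|<m\}$. This changes $\arctan V$ by at most $\pi/(2m)$, so it
changes $V$ by at most $\pi(1+V^2)/(2m)$. The level sets of the rounded function
partition $(0,1)$ into at most $2m-1$ intervals $J$, and we discard those of length
zero. Let a subscript $J$ denote an average over $J$. By \eqref{eq:subg} and
\eqref{eq:H0},
\begin{align}
\label{eq:quant}
\sum_J\int_J(V-V_J)^2\le Cm^{-2}\int_0^1(1+V^2)^2\le Cm^{-2}.
\end{align}

\paragraph{Reducing the support.} Let $J_l$ be the interval for projection $l$ that
contains the rank $U_l$. The vector $(\theta,J_1,\ldots,J_L)$ takes values in a
compact set. On this set, consider the continuous functions
\[
\one\{J_l=J\},\qquad P_l(\theta)\one\{J_l=J\},\qquad P_l(\theta)^2,
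\]
for all $l$ and all intervals $J$ of projection $l$. There are at most $L(4m-1)$ of
them. By Carath\'eodory's theorem, some law on at most $L(4m-1)+1\le K$ points of the
same set gives them the same expectations. Let $(\theta',J_1',\ldots,J_L')$ have this
law, and let $H'$ be the law of $\theta'$.

Fix $l$. Given this vector, draw $U'$ uniformly from $J_l'$. Then $U'$ is uniform on
$(0,1)$, and the matched expectations give
\begin{align*}
\int_0^1\{Q_{H'}(l,\cdot)-Y\}^2
&\le\EE\{P_l(\theta')-Y(U')\}^2
=\int_0^1X^2+\int_0^1Y^2-2\sum_J|J|X_JY_J\\
&=\int_0^1(X-Y)^2+2\sum_J\int_J(X-X_J)(Y-Y_J)\\
&\le\int_0^1(X-Y)^2+\frac12\sum_J\int_J(V-V_J)^2 .
\end{align*}
We average over $l$ and use \eqref{eq:quant}, \eqref{eq:quad} and \eqref{eq:H0}.
This gives $\Ex(H')\le CK^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

The following prior mass argument is of a standard kind \citep{GV,XN}.

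\begin{lemma}
\label{lem:transfer}
Let Assumption~\ref{as:B} hold and let $0<\tau\le2$. Suppose that for every large
$K$ some $H_K\in\PP$ is supported on at most $K$ points with $|\mu|^2\le C\log K$
and has $\Ex(H_K)\le CK^{-\tau}$. Then, for independent draws,
$\Ex(\Gh)\le C'k_M^{-\tau}$ with probability tending to one.
\end{lemma}

\begin{proof}
Consider the event \eqref{eq:event} for $H_K$, with $r=K^{-2}$ and $\eta=K^{-6}$. On
it, \eqref{eq:close} gives $D(G,H_K)^2\le CK^{-4}+CK^{-5}\log K$. So
$\Ex(G)\le CK^{-\tau}$ by \eqref{eq:lip}.

Each condition on $V_k$ has prior probability at least $c\,\eta^{\max(1,\alpha)}$. By
Assumption~\ref{as:B}, each condition on $\theta_k$ has probability at least
$c\,r^{d+m_0}e^{-C|\mu_k^*|^2}\ge K^{-C}$. On the event, $G$ gives mass at least
$1/2$ to atoms with $|\mu|^2\le C\log K$, so $\ell(G)\ge K^{-C}$. Hence, for some
constant $C_2\ge1$,
\[
\Pi\big(\Ex(G)\le CK^{-\tau}\big)\ge K^{-C_2K}.
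\]
For $K=\lfloor k_M/(2C_2)\rfloor$, the right side is at least $M^{-1/2}$. All $M$
draws miss this set with probability at most $e^{-\sqrt M}$. The claim follows from
\eqref{eq:erm}.
\end{proof}

Proposition~\ref{prop:sparse} and Lemma~\ref{lem:transfer} with $\tau=2$ give the
upper bound on $\Ex(\Gh)$. Theorem~\ref{thm:atoms} turns it into
$N(\Gh)\ge c\,k_M$. Theorem~\ref{thm:lower} gives the other two bounds. For
$\widetilde G$, apply \eqref{eq:erm} with $H$ from Proposition~\ref{prop:sparse}, or
with a fixed point mass when $K$ is small. \qed

\subsection{Proof of Corollary~\ref{cor:partition}}
\label{app:partition}

(i) We may assume $\Ex(H)\le1$. Since $\mu^\top\Lambda\mu\le2\rho(\theta)^2+C$,
\eqref{eq:lip} gives $\int|\mu|^2\dd H\le C$. As $\CC$ is compact, it follows that
$(f*H)(y_i)\ge c$ for each $i$. The kernel is bounded, so observations $i\ne j$
receive the same label with probability
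\[
\frac{\sum_kw_k^2f(y_i\mid\theta_k)f(y_j\mid\theta_k)}{(f*H)(y_i)\,(f*H)(y_j)}
\le\frac{C}{N(H)}\le C\,\Ex(H)^{1/2}.
\]
Sum over pairs. For $H=\Gh$, apply Proposition~\ref{prop:consistent}.

(ii) Call the given measure $H_2$. Let $H=(1-\eta)H_1+\eta H_2$, where $H_1$ is
finitely supported and $\Ex(H_1)\le\min(1,\varepsilon/2)$. We have
$D(H,H_1)^2\le\eta D(H_2,H_1)^2$. By \eqref{eq:lip}, we can fix $\eta>0$ such that
$\Ex(H)\le\varepsilon$ for all such $H_1$. Now let $\Ex(H_1)\to0$, which is possible
because finitely supported measures are dense. By Theorem~\ref{thm:atoms}, the
largest weight of $H_1$ tends to zero. The scores $H(\{\theta\})f(y_i\mid\theta)$
then converge to $\eta H_2(\{\theta\})f(y_i\mid\theta)$, uniformly in $\theta$. As
there are no ties, the maximizers eventually agree. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

Let $\Psi_\omega(z)=\int_0^z\Qb(\omega,u)\dd u$. For $H,H'\in\PP$ we have
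$Q_H-Q_{H'}=\int(\one\{u\le F_{H'}\}-\one\{u\le F_H\})\dd t$. The function
$|Q_H-Q_{H'}||\Qb|$ is integrable, so Fubini's theorem gives
\begin{multline}
\label{eq:convex}
\|Q_H-\Qb\|^2-\|Q_{H'}-\Qb\|^2=\int\rho^2\dd(H-H')\\
+2\iint\big\{\Psi_\omega(F_H(\omega,t))-\Psi_\omega(F_{H'}(\omega,t))\big\}\dd t\dd\nu .
\end{multline}
When $q=2$, we have $\Qb=\EE_\Pi Q_G$, and the left side equals $R(H)-R(H')$.

\paragraph{Part (i).} We may assume $\varepsilon<1/2$. Take $H'=H_0$ from
\eqref{eq:H0}, with its function $\Qb$. Let $H$ be the empirical measure of $K$
independent draws from $H_0$. The first term on the right of \eqref{eq:convex} has
mean zero, and the last integrand vanishes for $|t|>C\sqrt{\log K}$. For fixed
$(\omega,t)$, write $z=F_{H_0}(\omega,t)$ and $\hat z=F_H(\omega,t)$, so that
$K\hat z\sim\mathrm{Binomial}(K,z)$.

Let $q=1$. By \eqref{eq:subg} and H\"older's inequality,
$|\Psi_\omega(\hat z)-\Psi_\omega(z)|\le C_s|\hat z-z|^{1-1/s}$ for every $s>1$. Its
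mean is at most $C_sK^{-(1-1/s)/2}$.

Let $q=2$. Since $1/\Gamma(x)\le Cx$ on $(0,\alpha]$, the beta densities in
Lemma~\ref{lem:slope} satisfy $p_t(u)\le C\beta_t(1-\beta_t)/\{u(1-u)\}$. Also,
$\int\beta_t(1-\beta_t)\dd t\le\int|P_\omega|\dd G_0\le C$. As $\ell$ is bounded,
\eqref{eq:layer} gives
\[
\Qb(\omega,u')-\Qb(\omega,u)\le C\int_u^{u'}\frac{\mathrm{d}x}{x(1-x)} .
\]
So $Ch-\Psi_\omega$ is convex, where $h(x)=x\log x+(1-x)\log(1-x)$. For $0<z<1$,
Jensen's inequality gives
\[
\EE\Psi_\omega(\hat z)-\Psi_\omega(z)\le C\{\EE h(\hat z)-h(z)\}
\le C\,\frac{\EE(\hat z-z)^2}{z(1-z)}=\frac CK .
\]
The second step bounds a Bernoulli Kullback--Leibler divergence by the $\chi^2$
divergence. For $z\in\{0,1\}$ the left side is zero.

In both cases, \eqref{eq:quad} shows that some realization of $H$ has
$\Ex(H)\le CK^{-q/2+\varepsilon/2}$. Lemma~\ref{lem:transfer} proves (i).

\paragraph{Part (ii).} The terms $b_\omega$ are constants and the law of $a_\omega$ is
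rotation invariant. Up to a constant factor in $D$, we may therefore take
$P_v(\mu)=\langle v,\mu\rangle$ with $v$ uniform on the unit sphere. The posterior is
rotation invariant, so $\Psi=\Psi_v$ does not depend on $v$. By
Lemma~\ref{lem:slope}, $\Psi(z)-cz^2$ is convex.

Let $\bar H$ be the average of $H$ over all rotations, and put $\sigma=H-\bar H$. The
two measures have the same second moment, and $F_{\bar H}(v,t)$ is the average of
$F_H(\cdot,t)$ over the sphere. We use \eqref{eq:convex} and apply Jensen's
inequality in $v$ for each $t$:
\[
\Ex(H)\ge R(H)-R(\bar H)\ge c\iint(F_H-F_{\bar H})^2\dd t\dd v
=-c'\iint|x-x'|\dd\sigma(x)\dd\sigma(x').
\]
The equality, with $c'>0$, is the usual identity for the Cram\'er distance \citep{BF}.
Put $g_s(x)=e^{-2|x|^2/s^2}$. We have
\[
|x|=\frac1{\sqrt\pi}\int_0^\infty(1-e^{-|x|^2/s^2})\dd s,\qquad
e^{-|x-x'|^2/s^2}=c_ds^{-d}\int g_s(z-x)g_s(z-x')\dd z .
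\]
Since $\sigma$ has total mass zero, it follows that
\begin{align}
\label{eq:scales}
\Ex(H)\ge c\int_0^\infty s^{-d}\int_{\RR^d}(g_s*H-g_s*\bar H)^2\dd z\dd s .
\end{align}

There is $r_0\in(0,1/2)$ such that $\Ex(H)\le r_0$ implies $H(|\mu|\ge r_0)\ge2r_0$.
Otherwise some sequence with $\Ex(H_j)\to0$ would converge weakly to $\delta_0$. Then
$Q_{H_j}\to0$ pointwise, and Fatou's lemma would give $\Ex(\delta_0)=0$, contrary to
Theorem~\ref{thm:atoms}.

Let $\chi=\sum_{|\mu|\ge r_0}H(\{\mu\})^2$ and $s\le r_0/2$. The uniform law on a
sphere of radius at least $r_0/2$ gives mass at most $Ct^{d-1}$ to any ball of radius
$t$. Since $g_s*\bar H(z)$ is the average of $g_s*H$ over the sphere of radius $|z|$,
we get $g_s*\bar H(z)\le Cs^{d-1}$ for $|z|\ge r_0/2$. Furthermore,
\[
\int_{|z|\ge r_0/2}(g_s*H)^2\dd z\ge c\,s^d\chi,\qquad\int g_s*H\dd z\le Cs^d .
\]
We restrict the inner integral in \eqref{eq:scales} to $|z|\ge r_0/2$ and use
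$(a-b)^2\ge a^2-2ab$. That integral is then at least $s^d(c\chi-Cs^{d-1})$.
Integrating over $0<s\le c_1\chi^{1/(d-1)}$, with $c_1$ small, gives
$\Ex(H)\ge c\,\chi^{d/(d-1)}$.

Finally, apply \eqref{eq:union} with $\eta=r_0$. With probability tending to one,
every draw with $\Ex(G_i)\le r_0$ puts mass at least $r_0$ on at most
$\lceil2k_M\rceil$ atoms in $\{|\mu|\ge r_0\}$. Such a draw has
$\chi\ge r_0^2/\lceil2k_M\rceil$, and so $\Ex(G_i)\ge c\,k_M^{-d/(d-1)}$. The
remaining draws have $\Ex(G_i)>r_0$. \qed

\end{document}
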